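# The Price of Disagreeing about Risk in Distributionally Robust Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributionally robust Markov game, each player has her own uncertainty level $\sigma_i$. Zheng and Lin (2025) suggested, from the form of an upper bound, that players learn most efficiently when these levels agree. We prove that for stationary equilibria this is a property of the problem itself, and that it changes the exponent of the feature dimension $d$.

We consider discounted $d$-rectangular games in which all players receive the same reward and every transition factor can be sampled directly. Let $L_i=1/(1-\gamma(1-\sigma_i))$ be the effective horizon of player $i$, let $L=\max_iL_i$, and put $D=\max_i\min\{L-L_i,L_i\}$. With the other parameters fixed, a stationary $\epsilon$-equilibrium can be learned from $\mathcal O(d\log d)$ samples when $\epsilon\ge2D$. When $\epsilon\le cD$, the minimax sample complexity is $\Theta(d^2)$, even for coarse correlated equilibria. Computation passes from polynomial time to PPAD-hardness at the same scale.

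The main step is an $\Omega(d^2/\epsilon)$ lower bound for ordinary two-player linear Markov games, valid against computationally unbounded learners. It separates stationary equilibria statistically from both optimal policies and time-dependent equilibria.

## 1 Introduction

Reinforcement learning theory often finds that an equilibrium costs about as many samples as an optimal policy in a model of the same size. In zero-sum games the value is a stable function of the payoffs, which helps explain this. General-sum equilibria are unstable, and their analyses pay for the instability with an additional union bound. Upper bounds alone cannot show whether that payment is necessary.

**Players may disagree about risk.** Robust Markov games protect each player against errors in the simulator, up to a radius of her choice. Zheng and Lin (2025) studied such games with linear function approximation. Their regret bound is governed by the least cautious player, and they inferred that sample efficiency calls for a shared risk level. Their bound is, however, the same as the one they obtain when everyone adopts that player's radius. It therefore does not isolate a cost of disagreement.

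**Unstable equilibria with linear function approximation.** Following Xie et al. (2020), Zheng and Lin handle instability with the Find-CCE routine, which rounds all players' value estimates to a finite cover. The logarithm of the size of this cover is proportional to $d$. When the $d$ transition factors can be sampled, such an argument asks for about $d$ samples from each factor. A single agent needs only about $\log d$. This leads to the question:

> *Is the extra factor $d$ necessary, and can a difference in risk levels alone make it necessary?*

We answer both parts affirmatively for stationary equilibria of discounted games.

**Main contributions.**

- **A statistical separation.** Learning a stationary coarse correlated equilibrium (CCE) of a two-player, turn-based linear Markov game requires $\Omega(d^2/\epsilon)$ samples. This holds without robustness, and even if the equilibrium condition is imposed only at the initial distribution. At fixed accuracy it matches the covering bound up to a constant.
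- **An exact embedding.** Any two distinct uncertainty levels let a common-reward robust game reproduce an arbitrary two-player general-sum game with a suitable discount. The embedding uses six additional features.
- **A phase transition.** In common-reward games, the sample complexity changes from nearly linear to quadratic in $d$ at accuracy $\epsilon\asymp D$. When all effective horizons are at least 2, we locate the transition up to absolute constants.

## 2 Related work

### 2.1 Robust linear MDPs

Factor-wise uncertainty sets were studied by Goyal and Grand-Clément (2023). Online guarantees under total variation and a fail state are due to Liu and Xu (2024) and Liu, Wang and Xu (2024). In ordinary linear MDPs with anchor state-action pairs, $\widetilde{\mathcal O}(d)$ samples suffice at fixed discount and accuracy, whatever the number of states (Yang and Wang 2019; Wang, Yan and Fan 2021). This is our single-agent benchmark. The familiar quadratic bounds for online linear MDPs concern models without such access to the factors.

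### 2.2 Robust Markov games

Shi et al. (2024) gave tabular sample complexity bounds with player-specific radii. Function approximation was treated by Zheng and Lin (2025), Gai and Shi (2026), and Ghosh, Atia and Wang (2026). McMahan, Artiglio and Xie (2024) showed that uncertainty can make zero-sum games PPAD-hard. Our embedding is related in spirit, but starts from identical rewards and lets the players differ in one number only. It uses the observation of Lehrer and Pauzner (1999) that players with different patience can trade payoffs over time.

### 2.3 Linear Markov games and stationary equilibria

Covering arguments underlie the finite-horizon results of Xie et al. (2020) and Cisneros-Velarde and Koyejo (2023). Gonzales et al. (2026) address equilibrium instability by changing the solution concept. For discounted zero-sum games, rates comparable to the single-agent ones appear in Jia, Yang and Wang (2019) and Zhang et al. (2023).

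For tabular general-sum games, Subramanian, Sinha and Mahajan (2023) state bounds per state-action pair that are logarithmic in the size of the game. Our lower bound excludes a per-factor analogue that is logarithmic in $d$ and independent of the state space.

Stationary CCE are PPAD-hard to compute (Daskalakis, Golowich and Zhang 2023; see also Jin, Muthukumar and Sidford 2023, and Farina et al. 2026). These results do not restrict a learner with unlimited computation. We know of no earlier lower bound that is superlinear in $d$ under factor sampling.

Our construction borrows three devices from the complexity of fixed points:

- A path is turned into a continuous map following Hirsch, Papadimitriou and Vavasis (1989); see also Lin and Sternfeld (1985).
- Its vertices are stored as codewords, as in Rubinstein (2016) and Babichenko and Rubinstein (2017).
- Two players enforce a fixed point by imitation, as in McLennan and Tourky (2005).

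The work here is to carry the fixed point through continuation values, and to spread the hidden path over $\Theta(d)$ factors so that a constant fraction of them must each be sampled $\Omega(d)$ times.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mu W=\sum_s\mu(s)W(s)$. The symbols $\Delta(\mathcal X)$, $\delta_s$ and $e_v$ denote a probability simplex, a point mass and a coordinate vector. For $z\in\mathbb R^\ell$, let $|z|=(\ell^{-1}\sum_jz_j^2)^{1/2}$. In theorem statements, $\mathcal O(\cdot)$ hides absolute constants only.

## 3 Preliminaries

### 3.1 d-Rectangular robust linear Markov game

A game has $n$ players, a discount $\gamma\in(0,1)$, and a known initial distribution. State and action sets are finite but may be arbitrarily large. Action sets may depend on the state, which can be avoided by duplicating actions. A game is *turn-based* if at most one player has a choice at each state.

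**Assumption 3.1 (Linear game with a fail state).** There are known features $\phi(s,\mathbf a)\in\Delta([d])$ and unknown *factors* $\mu_1,\dots,\mu_d\in\Delta(\mathcal S)$ such that
$$P^0(\cdot\mid s,\mathbf a)=\sum_{j=1}^d\phi_j(s,\mathbf a)\mu_j.$$
The rewards $r_i(s,\mathbf a)\in[0,1]$ are known and linear in $\phi(s,\mathbf a)$. There is a known absorbing state $s_f$ with zero rewards.

Player $i$ assumes that nature may replace each factor by any distribution within total variation distance $\sigma_i\in[0,1)$. The game is *ordinary* if all $\sigma_i=0$. It has a *common reward* if $r_1=\dots=r_n$. We order the players so that $\sigma_1\le\dots\le\sigma_n$, and put
$$g_i=\gamma(1-\sigma_i),\qquad L_i=\frac1{1-g_i},\qquad L=L_1.$$

**Robust value function and Bellman equation.** Define
$$\rho_\sigma(\mu,W)=\min\{\nu W:\ 0\le\nu\le\mu,\ \nu(\mathcal S)=1-\sigma\}.$$
The minimizer removes mass $\sigma$ from the states where $W$ is largest. Hence, for $W\ge0$,
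$$\rho_\sigma(\mu,W)=\int_0^\infty\big(\mu(W>t)-\sigma\big)_+dt=\max_{\alpha\in[0,\|W\|_\infty]}\{\mu\min(W,\alpha)-\sigma\alpha\}.\tag{1}$$
If also $W(s_f)=0$, this is the worst expectation over the total variation ball, because nature sends the removed mass to $s_f$.

For a stationary joint policy $\pi$, which may correlate the actions, let
$$Q_i[W](s,\mathbf a)=r_i(s,\mathbf a)+\gamma\sum_j\phi_j(s,\mathbf a)\rho_{\sigma_i}(\mu_j,W),$$
$$\mathcal T_i^\pi W(s)=\mathbb E_{\mathbf a\sim\pi(s)}Q_i[W](s,\mathbf a),\qquad \mathcal T_i^{\star,\pi}W(s)=\max_{a_i}\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}(s)}Q_i[W](s,\mathbf a).$$
By robust dynamic programming (Iyengar 2005), the fixed points of these operators are the robust value $V_i^\pi$ and the best-response value $V_i^{\star,\pi_{-i}}$. The latter is attained by a stationary deviation.

Each such operator $\mathcal T$ is monotone and satisfies $\mathcal T(W+\xi)=\mathcal TW+g_i\xi$ for constants $\xi$. Its fixed point $V$ therefore lies in $[0,L_i]$, and iteration gives
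$$\mathcal TW\le W+\xi\ \Rightarrow\ V\le W+L_i\xi,\qquad \mathcal TW\ge W-\xi\ \Rightarrow\ V\ge W-L_i\xi.\tag{2}$$
The values of a time-dependent policy are obtained by composing its one-step operators.

### 3.2 Solution concept and sampling model

**Definition 3.2.** Let $\mathrm{Gap}_i(\pi,s)=V_i^{\star,\pi_{-i}}(s)-V_i^\pi(s)$. A policy is an *$\epsilon$-CCE* if each player's gap, averaged over the initial distribution, is at most $\epsilon$. It is *perfect* if the bound holds at every state. It is an *$\epsilon$-Nash equilibrium* if, in addition, the players randomize independently.

The learner knows everything except the factors. In each round it chooses $j\in[d]$ adaptively and receives an independent draw from $\mu_j$. One such draw simulates a transition from any $(s,\mathbf a)$, by first drawing $j\sim\phi(s,\mathbf a)$. Our lower bounds therefore also apply to generative models and to online interaction. Conversely, a generative model provides factor samples when every $e_j$ is the feature vector of some state-action pair.

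Fix $n$, $\gamma$ and $\sigma_1,\dots,\sigma_n$. Let $N(d,\epsilon)$ be the least sample budget with which some algorithm returns a stationary $\epsilon$-CCE, with probability at least $2/3$, in every common-reward game satisfying Assumption 3.1.

## 4 Common rewards with different uncertainty levels

Define the *disagreement*
$$D=\max_{i\in[n]}\min\{L-L_i,\ L_i\}.$$
It vanishes exactly when all uncertainty levels coincide. The next two propositions show that $D$ is the scale at which the players stop being a team. All proofs are in the appendices.

### 4.1 Coarse accuracy

**Proposition 4.1.** In a common-reward game, every stationary policy satisfies
$$0\le V_1^\pi-V_i^\pi\le L-L_i.$$
Consequently, if $\pi$ is $\xi$-optimal at every state for player 1 controlling all actions, then it is a perfect $(D+\xi)$-CCE.

### 4.2 Fine accuracy

**Proposition 4.2 (Embedding general-sum games).** Let $n=2$ and $\sigma_1<\sigma_2$. Let $\mathcal G$ be an ordinary two-player game with $d$ factors, arbitrary known rewards in $[0,1]$, and discount $\beta\le2g_2/3$. There is a common-reward robust game $\mathcal G'$ with parameters $\gamma,\sigma_1,\sigma_2$ such that:

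1. $\mathcal G'$ satisfies Assumption 3.1 with $d+6$ factors. It has the states, actions and initial distribution of $\mathcal G$, and three further states without choices.
2. Its features and reward do not depend on the unknown factors of $\mathcal G$. A factor sample in $\mathcal G'$ can be simulated with at most one factor sample in $\mathcal G$.
3. There are constants $A_i\ge g_2D/30$ such that, for every stationary $\pi$ and every state $s$ of $\mathcal G$,
$$\mathrm{Gap}_i^{\mathcal G'}(\pi,s)=A_i\,\mathrm{Gap}_i^{\mathcal G}(\pi,s).$$

The construction offers a long and a short stream of common reward. The two players exchange these streams at different rates, so suitable mixtures of them act as private payments.

## 5 Theoretical results

Throughout, $0<\epsilon\le L$, and $d_0$ is a sufficiently large absolute constant.

**Theorem 5.1 (Phase transition).** Let $n\ge2$.

**(a)** If $\epsilon\ge2D$, then
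$$N(d,\epsilon)=\mathcal O\!\left(\frac{L^6}{\epsilon^2}\,d\log(2d)\right).$$
The output can be taken to be a deterministic perfect $\epsilon$-Nash equilibrium.

**(b)** There is $c>0$, depending only on $\min\{g_n,1/2\}$, such that for $\epsilon\le cD$ and $d\ge d_0$,
$$\frac{cD}{\epsilon}\,d^2\ \le\ N(d,\epsilon)\ \le\ \mathcal O\!\left(\frac{nL^4\log(2L^2/\epsilon)}{\epsilon^2}\,d^2\right).$$

Thus, with equal uncertainty levels, the cost is nearly linear in $d$ at every fixed accuracy. With unequal levels, it is quadratic at every sufficiently fine fixed accuracy. The lower bound comes from Proposition 4.2 and the following theorem, which involves no robustness.

**Theorem 5.2 (Lower bound for general-sum games).** For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $d\ge d_0$ and $\epsilon\le c_\gamma$. For every algorithm drawing at most $c_\gamma d^2/\epsilon$ factor samples, there is an ordinary two-player turn-based game satisfying Assumption 3.1 on which it returns a stationary $\epsilon$-CCE with probability less than $1/3$.

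**Why the samples are needed.** The factors describe an exponentially long path, and every approximate equilibrium identifies its endpoint. Each factor holds a share of the links of the path, and an informative sample shows a random half of that share. After $o(d)$ samples per factor, exponentially many links remain unseen. Each missing link looks exactly like the true endpoint. Extensive sampling of one factor removes only the false endpoints in its own share.

The next bounds complete the comparison. Their proofs use known methods: Find-CCE rounding combined with Brouwer's theorem, and sample splitting.

**Proposition 5.3 (Upper bounds for arbitrary rewards).** Under Assumption 3.1, with probability at least $2/3$:

**(a)** A stationary perfect $\epsilon$-CCE can be learned from $\mathcal O(nd^2L^4\epsilon^{-2}\log(2L^2/\epsilon))$ samples.

**(b)** A time-dependent Markov $\epsilon$-Nash equilibrium can be learned from $\mathcal O(dHL^4\epsilon^{-2}\log(2ndH))$ samples, where $H=\lceil L\log(2L/\epsilon)\rceil$.

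**Corollary 5.4 (Computation).** Fix rational $\gamma,\sigma_1,\dots,\sigma_n$ with $g_n\ge3/4$, and fix $\epsilon$. Consider finding a stationary perfect $\epsilon$-CCE of an explicitly given common-reward game. The problem is solvable in polynomial time if $\epsilon\ge2D$. It is PPAD-hard if $\epsilon\le cD$, for an absolute constant $c>0$.

**Discussion on the bounds.** With all other parameters fixed, the dependence on $d$ is as follows.

| Game | Policy | Samples |
|---|---|---|
| Common reward, $\epsilon\ge2D$ | stationary | $\mathcal O(d\log d)$ |
| Common reward, $\epsilon\le cD$ | stationary | $\Theta(d^2)$ |
| Ordinary general-sum, small $\epsilon$ | stationary | $\Theta(d^2)$ |
| Any rewards and uncertainty levels | time-dependent | $\mathcal O(d\log d)$ |

For stationary equilibria, no algorithm can remove the factor $d$ paid by the covering argument. The last row shows that stationarity is essential. In particular, we make no lower-bound claim for the finite-horizon setting of Zheng and Lin.

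## 6 Conclusion

Stationary equilibria of linear Markov games need more samples than optimal policies, even with unlimited computation. A difference in risk levels is enough to cause this, and it does so at accuracy of order $D$.

Two questions remain. Our bounds match in $d$ but not in the horizon or the accuracy: the coefficient of $d^2$ lies between order $\epsilon^{-1}$ and order $\epsilon^{-2}\log(1/\epsilon)$. Also, the hard games have $2^{\mathcal O(d)}$ actions and doubly exponentially many states. This suffices to rule out better guarantees that are independent of these sizes, but we do not know how small a hard game can be.

## Appendix A: Proof of main theorems

### A.1 Proof of Proposition 4.1

By (1), for $W\ge0$,
$$0\le\rho_{\sigma_1}(\mu,W)-\rho_{\sigma_i}(\mu,W)\le(\sigma_i-\sigma_1)\|W\|_\infty.$$
Hence $V_i^\pi\le\mathcal T_1^\pi V_i^\pi\le V_i^\pi+(g_1-g_i)L_i$. The first claim follows from (2), since $L_1L_i(g_1-g_i)=L_1-L_i$.

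If $\pi$ is $\xi$-optimal for player 1, then every stationary $\pi'$ satisfies
$$V_i^{\pi'}\le V_1^{\pi'}\le V_1^\pi+\xi\le V_i^\pi+\xi+L-L_i.$$
Player $i$'s gap is also at most $L_i$, so it is at most $D+\xi$. ∎

### A.2 Proof of Proposition 4.2

Add states $s_\top$, $s_\circ$ and a new fail state $s_f$. Any fail state of $\mathcal G$ is treated like its other states. Replace each factor by
$$\mu_j'=(1-\sigma_2)\mu_j+\sigma_2\delta_{s_\top}.$$
For each new state, add two factors equal to its point mass, one called *paid* and the other *unpaid*. The common reward is the total feature weight on paid factors, so it is linear.

**The new states.** The state $s_f$ has weight 1 on its unpaid factor, and $s_\top$ has weight 1 on its paid factor. The state $s_\circ$ has weight $g_2$ on its paid factor and weight $1-g_2$ on the paid factor of $s_f$. Player $i$ therefore has values
$$V_i(s_\top)=L_i,\qquad V_i(s_\circ)=M_i:=\frac1{1-g_ig_2}.$$
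Their ratio is $t_i:=L_i/M_i=g_2+L_i/L_2$. Thus $1\le t_2\le2$, and $\tau:=t_1-t_2=(L_1-L_2)/L_2>0$.

**The old states.** Put $\eta=\min\{1,\tau\}/15$. At a pair $(s,\mathbf a)$ with original rewards $r_1,r_2$, define
$$w_\top=\frac{\eta(1+r_1-r_2)}\tau,\qquad w_\circ=\eta r_2+t_2\Big(\frac{2\eta}\tau-w_\top\Big).$$
Both are nonnegative, and
$$t_2w_\top+w_\circ=\eta r_2+\frac{2\eta t_2}\tau,\qquad t_1w_\top+w_\circ=\eta r_1+\eta+\frac{2\eta t_2}\tau.\tag{3}$$
In particular, $w_\top+w_\circ\le\eta+4\eta/\tau\le1/3$.

Put these weights on the unpaid factors of $s_\top$ and $s_\circ$. Put weight $(\beta/g_2)\phi_j(s,\mathbf a)$ on $\mu_j'$, for a total of at most $2/3$. Put the remainder on the unpaid factor of $s_f$. Claims 1 and 2 now hold by construction.

**The values.** Let $W$ be a policy value or best-response value of player $i$ in $\mathcal G'$. Its maximum $L_i$ is attained at $s_\top$, and $\sigma_i\le\sigma_2$. Hence
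$$\rho_{\sigma_i}(\mu_j',W)=(1-\sigma_2)\mu_jW+(\sigma_2-\sigma_i)L_i.$$
The two streams contribute $g_iM_i(t_iw_\top+w_\circ)$ to the action value. By (3), at every old state,
$$Q_i[W](s,\mathbf a)=C_i+A_ir_i(s,\mathbf a)+\beta\sum_j\phi_j(s,\mathbf a)\mu_jW,$$
where $A_i=g_iM_i\eta$ and $C_i$ is a constant.

These are the Bellman equations of $\mathcal G$ after an affine change of reward. By uniqueness, $W$ equals $C_i/(1-\beta)$ plus $A_i$ times the corresponding value in $\mathcal G$. Finally, $M_i\ge M_2\ge L_2/2$ and $\eta L_2=D/15$, so $A_i\ge g_2D/30$. ∎

### A.3 Proof of Theorem 5.2

We construct a hidden path, a map whose approximate fixed points mark its end, and a game that enforces a fixed point. The three lemmas are proved in Appendix B.

**The graph.** Let $b$ be a large power of two, and let $m=2^{14}b$. A *name* is a string in $\{0,1\}^b$. Let $\mathcal V$ consist of the pairs $(u,u')$ of binary strings of length at most $b$, at least one of which is a name. Then $|\mathcal V|\le4^{b+1}$. There are three kinds of directed edges:

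- If $u'$ has length less than $b$, append either bit to $u'$.
- If $u'$ is a name and $u$ is nonempty, delete the last bit of $u$.
- Move from $(\emptyset,u')$ to $(u',\emptyset)$.

The underlying undirected graph has degree at most 3. Write $B_r(v)$ for its ball of radius $r$ around $v$. Using $C=2^{12}$ colors, color the vertices greedily so that distinct vertices within distance 10 have different colors.

**The hidden path.** For names $u,u'$, the *route* $R(u,u')$ is the directed path with $2b+1$ vertices from $(u,\emptyset)$, through $(u,u')$, to $(\emptyset,u')$.

The unknown parameter $\theta$ is an ordering $u_1,\dots,u_{2^b}$ of all names, with $u_1=0^b$. Write $u^\star=u_{2^b}$. The routes $R(u_l,u_{l+1})$ are vertex-disjoint and concatenate to a path
$$v_0=(0^b,\emptyset),\ v_1,\ \dots,\ v_J=(\emptyset,u^\star).$$
Let $X_\theta$ be its vertex set. At most one route leaves each name, so the only edges within $X_\theta$ are the edges $v_l\to v_{l+1}$.

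**The samples.** Partition the names into $m$ fixed classes of equal size, and fix $q\in(0,1]$. For $k\in[m]$, define a distribution $\nu_k$ on subsets of $\mathcal V$ as follows. With probability $1-q$, return $\emptyset$. Otherwise the draw is *active*: select each name of class $k$ other than $u^\star$ independently with probability $1/2$, and return the union of the routes leaving the selected names. Let $\nu_0=\delta_\emptyset$.

**Lemma A.1 (Hidden endpoint).** Let $\theta$ be uniformly random, with $b$ larger than an absolute constant. An algorithm that adaptively draws at most $mb/(200q)$ samples from $\nu_1,\dots,\nu_m$ outputs $u^\star$ with probability less than $1/3$.

**The map.** For $p\in\mathbb R^{\mathcal V}$, let $\mathrm{top}(p)$ be the vertex with the largest coordinate, with ties broken in a fixed order. Call $p$ *regular* if it is within $\ell_\infty$ distance $1/8$ of a segment $[e_v,e_{v'}]$ for some edge $v\to v'$ of the graph.

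**Lemma A.2 (Local map).** There are an absolute constant $K\ge1$ and maps $F_\theta:\mathbb R^{\mathcal V}\to\Delta(\mathcal V)$ such that:

1. $\|F_\theta(p)-F_\theta(p')\|_1\le K\|p-p'\|_\infty$.
2. If $\|F_\theta(p)-p\|_\infty<1/24$, then $F_\theta(p)=e_{v_J}$.
3. $F_\theta(p)$ depends on $\theta$ only through $X_\theta\cap B_4(\mathrm{top}(p))$. If $p$ is not regular, then $F_\theta(p)=e_{v_0}$.

Define $G(p,Y)=F_\theta(p)$ if $Y=X_\theta\cap B_4(\mathrm{top}(p))$ for some $\theta$, and $G(p,Y)=e_{v_0}$ otherwise. By part 3, $G$ is well defined. It does not depend on the true parameter.

**The encoding.** Choose $U_v\in\{-1,1\}^m$ for $v\in\mathcal V$ such that $|U_v^\top U_{v'}|\le m/48$ whenever $v\ne v'$. Such vectors exist: by Hoeffding's inequality, random signs fail with probability at most $16^{b+1}e^{-m/4608}<1$. Set
$$\mathrm{Enc}(p)=\tfrac12\Big(\mathbf 1+\sum_vp_vU_v\Big),\qquad \mathrm{Dec}(z)_v=\tfrac1mU_v^\top(2z-\mathbf 1).$$
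For $p\in\Delta(\mathcal V)$ we have $\mathrm{Enc}(p)\in[0,1]^m$. Moreover, for such $p$ and all $z,z'\in\mathbb R^m$,
$$\|\mathrm{Dec}(\mathrm{Enc}(p))-p\|_\infty\le\tfrac1{48},\qquad \|\mathrm{Dec}(z)-\mathrm{Dec}(z')\|_\infty\le2|z-z'|.\tag{4}$$

**Example A.3 (The hard game).** Fix an absolute constant $\kappa<1/(48(3K+14))$ with $1/\kappa$ a positive integer, and let $Z=\{0,\kappa,\dots,1\}$. The game has discount $\beta\le\kappa/2$. Put
$$\omega=\frac{\beta^2\kappa^2q}{32C}.$$

The states are $s_f$, the states $x_j,y_j$ for $j\in[m]$, and all pairs $(\chi,X)$ with $\chi\in[C]$ and $X\subseteq\mathcal V$. The initial distribution is uniform on the $2m$ states $x_j,y_j$.

There is a point-mass factor for each of $s_f,x_j,y_j$. For each color $\chi$ and each $k\in\{0,\dots,m\}$, there is also a factor $\mu_{\chi,k}$, which is the law of $(\chi,X)$ with $X\sim\nu_k$.

We use a quadratic scoring rule. A player *reports* $\zeta\in Z^\ell$ on a list of $\ell$ states by putting feature weight $\zeta_j/(2\ell)$ on the factor of the $j$-th state and receiving reward $\frac\beta4(1-|\zeta|^2)$. If her values at these states form the vector $z$, the report contributes
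$$\frac\beta4\big(1+|z|^2-|\zeta-z|^2\big)\tag{5}$$
to her action value.

The moves are as follows. Unassigned feature weight goes to $s_f$, and unspecified rewards are zero.

- **At $y_j$**, player 2 reports a scalar $\zeta\in Z$ on the single state $x_j$. Player 1 receives $\zeta$.
- **At $(\chi,X)$**, player 1 reports $\zeta\in Z^m$ on $(y_1,\dots,y_m)$. She receives a bonus $\beta\kappa^2/4$ if $X\cap B_5(\mathrm{top}(\mathrm{Dec}(\zeta)))$ contains a vertex of color $\chi$.
- **At $x_j$**, player 1 reports $\zeta\in Z^m$ on $(y_1,\dots,y_m)$. For each color $\chi$ she also chooses $k_\chi\in\{0,\dots,m\}$. This puts weight $1/(2C)$ on $\mu_{\chi,k_\chi}$, and pays her $\omega$ if $k_\chi=0$. Let $Y$ consist of the vertices of $B_4(\mathrm{top}(\mathrm{Dec}(\zeta)))$ whose color $\chi$ has $k_\chi\ne0$. Player 2 receives $\mathrm{Enc}(G(\mathrm{Dec}(\zeta),Y))_j$.

All rewards lie in $[0,1]$. Only the factors $\mu_{\chi,k}$ with $k\ge1$ depend on $\theta$.

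**Lemma A.4 (Equilibria reveal the endpoint).** Let $\pi$ be a stationary $(\omega\kappa^2/2)$-CCE of Example A.3. Let $\bar z_j$ be the mean report at $y_j$ under $\pi$. Then $\mathrm{top}(\mathrm{Dec}(\bar z))=(\emptyset,u^\star)$.

**Proof of Theorem 5.2.** Take $\beta=\min\{\kappa,\gamma\}/2$. We first convert the example into a game with discount $\gamma$ and linear rewards.

Multiply all feature weights by $\beta/\gamma\le1/2$. Add two factors equal to $\delta_{s_f}$, with weights $r_1/4$ and $r_2/4$, and let player $i$'s new reward be the weight on the $i$-th of them. Give the remaining weight to the original fail factor. The new game satisfies Assumption 3.1, and its values are one quarter of those in the example.

It has $3+2m+C(m+1)$ factors. Choose the largest power of two $b$ for which this number is at most $d$, and add unused factors to reach $d$. Then $mb=\Omega(d^2)$.

Choose $q=256C\epsilon/(\beta^2\kappa^4)$, so that $4\epsilon=\omega\kappa^2/2$. For small enough $c_\gamma$ we have $q\le1$ and $c_\gamma d^2/\epsilon\le mb/(200q)$.

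By Lemma A.4, $u^\star$ can be read from any stationary $\epsilon$-CCE without knowing $\theta$. Each factor sample uses at most one draw from some $\nu_k$. By Lemma A.1, the success probability averaged over $\theta$ is less than $1/3$. The same therefore holds for some fixed $\theta$. ∎

### A.4 Proof of Proposition 5.3

Hats denote quantities computed from empirical factors, each based on $k$ samples.

**(a)** Put $\eta=L/\lceil4L^2/\epsilon\rceil$. For $w\in[0,L]^{n\times d}$, let
$$Q_i^w(s,\mathbf a)=r_i(s,\mathbf a)+\gamma\sum_j\phi_j(s,\mathbf a)w_{ij}.$$
For every $w$ in the grid of mesh $\eta$ and every state $s$, fix a CCE $\pi^w(s)$ of the matrix game $(Q_i^w(s,\cdot))_i$. Let $W_i^w(s)$ be its payoffs. Extend $\pi^w$ and $W^w$ to the whole cube by multilinear interpolation.

The grid points used for a given $w$ are within $\eta$ of it in each coordinate. Hence, at every state,
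$$\mathbb E_{\pi^w}Q_i^w\ge W_i^w-\eta,\qquad \max_{a_i}\mathbb E_{a_i\times\pi^w_{-i}}Q_i^w\le W_i^w+\eta.\tag{6}$$

All functions $W_i^w$ lie in the convex hull of at most $n(1+L/\eta)^{nd}$ fixed functions with values in $[0,2L]$. Apply Lemma C.2 to every factor and every $\alpha$ in a grid of mesh $\eta/2$ in $[0,2L]$. The deviation in that lemma is 1-Lipschitz in $\alpha$. By (1), taking $k=\mathcal O(ndL^2\eta^{-2}\log(L/\eta))$ ensures that, with probability at least $2/3$,
$$|\rho_{\sigma_i}(\hat\mu_j,W_i^w)-\rho_{\sigma_i}(\mu_j,W_i^w)|\le\eta\quad\text{for all }i,j,w.\tag{7}$$

The map $w\mapsto(\rho_{\sigma_i}(\hat\mu_j,W_i^w))_{ij}$ is continuous. It preserves the cube, since $(1-\sigma_i)(1+\gamma L)\le1+g_1L=L$. By Brouwer's theorem it has a fixed point $w$. Return $\pi=\pi^w$.

By (7), $\|Q_i^w-Q_i[W_i^w]\|_\infty\le\eta$. So (6) gives $\mathcal T_i^\pi W_i^w\ge W_i^w-2\eta$ and $\mathcal T_i^{\star,\pi}W_i^w\le W_i^w+2\eta$. By (2), every gap is at most $4L\eta\le\epsilon$.

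**(b)** Set $W_{i,H+1}=0$. For $h=H,\dots,1$, draw $k$ fresh samples per factor. Let $\pi_h(s)$ be a Nash equilibrium of $(\hat Q_i[W_{i,h+1}](s,\cdot))_i$, with payoffs $W_{i,h}(s)\in[0,L]$. After time $H$, play fixed actions.

Each $W_{i,h+1}$ is independent of the samples used at step $h$. By Lemma C.1, taking $k=\mathcal O(L^4\epsilon^{-2}\log(2ndH))$ makes all $ndH$ estimation errors at most $\xi=\epsilon/(4L)$, with probability at least $2/3$.

Backward induction then bounds the policy value below by $W_{i,1}-L\xi$. It bounds the best-response value above by $W_{i,1}+L\xi+g_1^HL$. Since $g_1^HL\le\epsilon/2$, the gap is at most $\epsilon$. ∎

### A.5 Proof of Theorem 5.1

**(a)** Let $V^\star$ be the optimal robust value of player 1 when she controls all actions. This function does not depend on the data. Put $\xi=\epsilon/(4L^2)$. By Lemma C.1, $\mathcal O(L^6\epsilon^{-2}\log(2d))$ samples per factor give
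$$\|\hat Q_1[V^\star]-Q_1[V^\star]\|_\infty\le\xi$$
with probability at least $2/3$.

Let $\hat V$ solve $\hat V=\max_{\mathbf a}\hat Q_1[\hat V]$, and let $\pi$ be a deterministic greedy policy. The implications (2) also hold for this optimality operator, so $\|\hat V-V^\star\|_\infty\le L\xi$. Therefore
$$\|\hat Q_1[\hat V]-Q_1[V^\star]\|_\infty\le g_1L\xi+\xi=L\xi.$$
It follows that $\mathcal T_1^\pi V^\star\ge V^\star-2L\xi$, and hence $V_1^\pi\ge V^\star-\epsilon/2$. By Proposition 4.1, every gap is at most $D+\epsilon/2\le\epsilon$.

**(b)** The upper bound is Proposition 5.3(a). For the lower bound, keep player 1 and a player attaining the maximum in the definition of $D$. Give every other player a single action.

Put $g=\min\{g_n,1/2\}$. Take the games of Theorem 5.2 with $d-6$ factors and discount $2g/3$, and apply Proposition 4.2. An $\epsilon$-CCE of the resulting common-reward game is a $30\epsilon/(gD)$-CCE of the original game, and its samples can be simulated from the original factors. Theorem 5.2 gives the claim, after increasing $d_0$ by 6. ∎

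### A.6 Proof of Corollary 5.4

If $\epsilon\ge2D$, robust value iteration for player 1 finds an $\epsilon/2$-optimal policy in polynomial time, and Proposition 4.1 applies.

For hardness, view the games of Lemma C.3 as linear games with one factor per state-action pair. Since $1/2\le2g_n/3$, Proposition 4.2 applies to the two players chosen in A.5. It is a polynomial-time reduction that multiplies their gaps by at least $D/40$. Take $c=\epsilon_0/40$. ∎

## Appendix B: Proof of technical lemmas

### B.1 Proof of Lemma A.1

Close the ordering into a cycle by declaring $0^b$ to be the successor of $u^\star$. The result is a uniformly random cyclic order of the names. An active draw shows some arcs of this cycle, but never the arc entering $0^b$.

**Free samples.** Reveal $b/2$ active draws from every class in advance. Let $\mathcal U$ be the set of names whose successors have not been shown.

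Every cyclic order containing the shown arcs gives these observations the same likelihood, $2^{-(b/2)(2^b-1)}$. Indeed, each name other than the predecessor of $0^b$ accounts for exactly $b/2$ fair coin tosses. The posterior is therefore uniform over these cyclic orders.

The shown arcs form $|\mathcal U|$ disjoint chains, counting isolated names as chains. Suppose $w\ge2$ chains remain and we ask for the successor of the last name of one chain. The answer is uniform over the first names of the other chains. It equals $0^b$ with probability at most $1/(w-1)$. Afterwards $w-1$ chains remain, and the posterior is again uniform.

Each name other than $u^\star$ belongs to $\mathcal U$ independently with probability $2^{-b/2}$. Put $a=2^{b/2}/m$. By a Chernoff bound and a union bound, with probability $1-o(1)$ as $b\to\infty$, every class contains between $0.9a$ and $1.1a$ members of $\mathcal U$. Call this event $\mathcal E$. It is determined by the free samples.

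**Simulation.** Run the algorithm, tossing the activity coins ourselves. Answer the first $b/2$ active requests to each class with its free samples.

If a class receives a further active request, *open* it by asking for the successor of each of its names in $\mathcal U$. Stop if an answer is $0^b$. Otherwise all routes leaving this class are known, and further draws can be generated exactly. Give up rather than open more than $m/10$ classes. At the end, ask for the successor of the algorithm's output if it is still unknown.

If the algorithm would output $u^\star$, then the simulation either gives up or receives the answer $0^b$.

Giving up requires more than $mb/20$ active requests. Their expected number is at most $mb/200$, so this has probability at most $1/10$.

On $\mathcal E$, the simulation asks at most $0.11am+1$ questions, and at least $0.79am-1$ chains remain throughout. It receives the answer $0^b$ with conditional probability at most
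$$\frac{0.11am+1}{0.79am-2}\le\frac17$$
for large $b$. The success probability is thus at most $1/10+1/7+o(1)<1/3$. ∎

### B.2 Proof of Lemma A.2

Let $\Gamma:\mathbb R\to\Delta(\mathcal V)$ interpolate linearly between the points $\Gamma(l)=e_{v_l}$, and keep it constant on $(-\infty,0]$ and on $[J,\infty)$. Let
$$\delta(p)=\min_t\|p-\Gamma(t)\|_\infty.$$

Suppose $\delta(p)<1/6$, and choose $l\in\{0,\dots,J-1\}$ such that $\Gamma([l,l+1])$ contains a nearest point. Then
$$\max\{p_{v_l},p_{v_{l+1}}\}>\tfrac13,\qquad p_v<\tfrac16\quad\text{for all other }v.\tag{8}$$
With $\psi(x)=(x-1/4)_+$, define
$$t(p)=\frac{\sum_{k=0}^Jk\,\psi(p_{v_k})}{\sum_{k=0}^J\psi(p_{v_k})}=l+\frac{\psi(p_{v_{l+1}})}{\psi(p_{v_l})+\psi(p_{v_{l+1}})}\in[l,l+1].$$

Put $h=1/24$. Let $\alpha$ equal $3$ on $[0,h]$, decrease linearly to $-3$ on $[h,2h]$, and equal $-3$ thereafter. Let $\lambda$ equal 1 on $[0,2h]$, decrease linearly to 0 on $[2h,3h]$, and equal 0 thereafter. Define
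$$F_\theta(p)=\lambda(\delta(p))\,\Gamma\big(t(p)+\alpha(\delta(p))\big)+\big(1-\lambda(\delta(p))\big)\Gamma(0),$$
where the first term is omitted if $\delta(p)\ge3h=1/8$.

**Part 1.** The function $\delta$ is 1-Lipschitz, and $\Gamma$ is 2-Lipschitz into $\ell_1$. Near any point with $\delta<1/6$, the second formula for $t$ holds with a fixed $l$ and a denominator above $1/12$. So $F_\theta$ is locally Lipschitz there, with an absolute constant. It is constant on $\{\delta>1/8\}$. These two open sets cover $\mathbb R^{\mathcal V}$, and summing along line segments gives the global bound.

**Part 2.** First suppose $\delta(p)\ge h$. If $F_\theta(p)$ lies on the curve $\Gamma$, its distance from $p$ is at least $h$. It can lie off the curve only if $2h<\delta(p)<3h$ and $t(p)>3$. In that case $l\ge3$, and $F_\theta(p)$ is supported on path vertices of index at most $l-2$. By (8), its distance from $p$ exceeds $1/3$.

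Now suppose $\delta(p)<h$. Then $F_\theta(p)=\Gamma(t(p)+3)$ is supported on indices at least $\min\{l+3,J\}$. If $l+1<J$, then (8) again gives a distance above $1/3$. If $l+1=J$, then $F_\theta(p)=e_{v_J}$.

**Part 3.** The only edges within $X_\theta$ are path edges. So $X_\theta\cap B_4(v)$ determines whether $v$ is on the path. If it is, the same set determines the four vertices on either side of $v$, or where the path stops.

By (8), any path segment within $1/8$ of $p$ has $\mathrm{top}(p)$ as an endpoint. The local set therefore determines $\min\{\delta(p),1/8\}$. When $\delta(p)<1/8$, it also determines $\Gamma(t(p)+\alpha)$ for every $|\alpha|\le3$. The vertex $v_0$ is the same for all $\theta$.

Finally, a point that is not regular has $\delta(p)>1/8$, so its image is $e_{v_0}$. ∎

### B.3 Proof of Lemma A.4

Write $V_i^\star=V_i^{\star,\pi_{-i}}$ and $Q_i^\star=Q_i[V_i^\star]$. Define
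$$z_j=V_1^\star(y_j),\qquad z_j'=V_2^\star(x_j),\qquad p=\mathrm{Dec}(z).$$
All values are at most 2, so every continuation term lies in $[0,\kappa]$. Player 1 has no choice at $y_j$, and player 2 has none at $x_j$. Hence
$$0\le z_j-\bar z_j\le\kappa,\qquad 0\le z_j'-\mathbb E_{\pi(x_j)}r_2\le\kappa.\tag{9}$$
In particular, every $z_j$ and $z_j'$ is within $\kappa$ of $Z$.

Call a report *accurate* if its squared distance from its target, $z$ or $z_j'$, is at most $2\kappa^2$. By (5), an inaccurate report scores more than $\beta\kappa^2/4$ below the best report. By (4), an accurate report of player 1 satisfies
$$\|\mathrm{Dec}(\zeta)-p\|_\infty\le3\kappa.\tag{10}$$

**Step 1: most actions are nearly optimal.** At a state $x_j$ or $y_j$, call an action *good* if its $Q_i^\star$-value for the moving player is less than $\omega$ below the maximum. The action value at $x_j$ is a sum of separate terms for $\zeta$ and for each $k_\chi$. Since $\omega\le\beta\kappa^2/4$, every good action at $x_j$ or $y_j$ contains an accurate report.

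The game is turn-based, so following $\pi$ is itself an available deviation, and $V_i^\star\ge V_i^\pi$ everywhere. At a state where $i$ moves,
$$\mathrm{Gap}_i(\pi,s)\ge V_i^\star(s)-\mathbb E_{\pi(s)}Q_i^\star(s,\mathbf a).$$
Let $f_j$ and $f_j'$ be the probabilities of an action that is not good at $x_j$ and at $y_j$. By the CCE condition, each of these two vectors has average at most $\kappa^2$. Their entries lie in $[0,1]$, so
$$|f|\le\kappa,\qquad|f'|\le\kappa.\tag{11}$$

**Step 2: good actions evaluate the true map.** Consider a good action $(\zeta,(k_\chi)_\chi)$ at $x_j$, with its set $Y$, and put $p'=\mathrm{Dec}(\zeta)$. We claim that
$$G(p',Y)=F_\theta(p').\tag{12}$$
If $p'$ is not regular, both sides equal $e_{v_0}$.

Otherwise $p'$ is within $1/8$ of the segment of some edge. By (10), the decoding of every accurate report $\tilde\zeta$ is within $1/8+6\kappa<1/4$ of that segment. Its top vertex is therefore an endpoint of the edge. Consequently,
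$$B_4(\mathrm{top}(p'))\subseteq B_5(\mathrm{top}(\mathrm{Dec}(\tilde\zeta))).$$

Fix $v\in B_4(\mathrm{top}(p'))$, with color $\chi$. For every accurate $\tilde\zeta$, the vertex $v$ is the only one of color $\chi$ in the larger ball. At a state $(\chi,X)$, the bonus cannot compensate for an inaccurate report. Thus
$$V_1^\star(\chi,X)=V_0+\frac{\beta\kappa^2}4\mathbf 1\{v\in X\},$$
where $V_0$ is the maximum of (5) over reports.

A draw from $\nu_k$ contains $v$ with probability $q/2$ if $v$ lies on a route leaving class $k$, and with probability zero otherwise. Note that
$$\frac\beta{2C}\cdot\frac{\beta\kappa^2}4\cdot\frac q2=2\omega.$$
Up to a common constant, the choice $k_\chi$ therefore contributes:

- $\omega$, if $k_\chi=0$;
- $2\omega$, if $v$ lies on a route leaving class $k_\chi$;
- $0$, otherwise.

A good action thus has $k_\chi\ne0$ exactly when $v\in X_\theta$. Hence $Y=X_\theta\cap B_4(\mathrm{top}(p'))$, which proves (12).

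**Step 3: $p$ is an approximate fixed point.** By (10), (12) and Lemma A.2(1), a good action at $x_j$ pays player 2 within $3K\kappa/2$ of $\mathrm{Enc}(F_\theta(p))_j$. Any other action pays within 1 of it. With (9) and (11), this gives
$$|z'-\mathrm{Enc}(F_\theta(p))|\le(3K/2+2)\kappa.$$
A good report at $y_j$ is within $\sqrt2\kappa$ of $z_j'$, and every report is within 2 of it. Using (9) and (11) again,
$$|z-z'|\le\sqrt2\kappa+2|f'|+\kappa\le5\kappa.$$
By (4),
$$\|p-F_\theta(p)\|_\infty\le(3K+14)\kappa+\tfrac1{48}<\tfrac1{24}.$$

Lemma A.2(2) now gives $F_\theta(p)=e_{v_J}$. Finally, (4) and (9) yield
$$\|\mathrm{Dec}(\bar z)-e_{v_J}\|_\infty<2\kappa+\tfrac1{24}<\tfrac12.$$
So $\mathrm{top}(\mathrm{Dec}(\bar z))=v_J=(\emptyset,u^\star)$. ∎

## Appendix C: Auxiliary results

In the first two lemmas, $\hat\mu$ is the empirical distribution of $k$ independent draws from $\mu$.

**Lemma C.1.** For a fixed $W:\mathcal S\to[0,L]$, with probability at least $1-\delta$,
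$$|\rho_\sigma(\hat\mu,W)-\rho_\sigma(\mu,W)|\le L\sqrt{\frac{\log(2/\delta)}{2k}}.$$

This follows from the integral in (1) and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990).

**Lemma C.2.** Let $\mathcal W$ be a finite set of functions $\mathcal S\to[0,B]$, and fix $\alpha\ge0$. With probability at least $1-\delta$,
$$\sup_{W\in\mathrm{conv}(\mathcal W)}|(\hat\mu-\mu)\min(W,\alpha)|=\mathcal O\!\left(B\sqrt{\frac{\log(2|\mathcal W|/\delta)}k}\right).$$

This is the standard Rademacher bound. Contraction removes the map $\min(\cdot,\alpha)$, and taking a convex hull does not change Rademacher complexity (Bartlett and Mendelson 2002).

**Lemma C.3 (Daskalakis, Golowich and Zhang 2023).** There is an absolute $\epsilon_0>0$ such that finding a stationary perfect $\epsilon_0$-CCE is PPAD-hard in explicitly given two-player turn-based ordinary games with discount $1/2$ and rewards rescaled to $[0,1]$.

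## References

- Babichenko, Y., and Rubinstein, A. (2017). Communication complexity of approximate Nash equilibria. *STOC*.
- Bartlett, P., and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*.
- Cisneros-Velarde, P., and Koyejo, S. (2023). Finite-sample guarantees for Nash Q-learning with linear function approximation. *UAI*.
- Daskalakis, C., Golowich, N., and Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- Farina, G., Kontogiannis, A., Panageas, I., and Pollatos, V. (2026). The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897.
- Gai, J., and Shi, L. (2026). Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.
- Ghosh, D., Atia, G., and Wang, Y. (2026). Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048.
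- Gonzales, J., Horwitz, M., Mazumdar, E., and Ratliff, L. (2026). Strategically robust multi-agent reinforcement learning with linear function approximation. arXiv:2603.09208.
- Goyal, V., and Grand-Clément, J. (2023). Robust Markov decision processes: beyond rectangularity. *Mathematics of Operations Research*.
- Hirsch, M., Papadimitriou, C., and Vavasis, S. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jia, Z., Yang, L., and Wang, M. (2019). Feature-based Q-learning for two-player stochastic games. Preprint.
- Jin, Y., Muthukumar, V., and Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. *ITCS*.
- Lehrer, E., and Pauzner, A. (1999). Repeated games with differential time preferences. *Econometrica*.
- Lin, P.-K., and Sternfeld, Y. (1985). Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*.
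- Liu, Z., Wang, W., and Xu, P. (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.
- Liu, Z., and Xu, P. (2024). Distributionally robust off-dynamics reinforcement learning: provable efficiency with linear function approximation. *AISTATS*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
- McLennan, A., and Tourky, R. (2005). From imitation games to Kakutani. Manuscript.
- McMahan, J., Artiglio, G., and Xie, Q. (2024). Roping in uncertainty: robustness and regularization in Markov games. *ICML*.
- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Shi, L., Mazumdar, E., Chi, Y., and Wierman, A. (2024). Sample-efficient robust multi-agent reinforcement learning in the face of environmental uncertainty. *ICML*.
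- Subramanian, J., Sinha, A., and Mahajan, A. (2023). Robustness and sample complexity of model-based MARL for general-sum Markov games. arXiv:2110.02355.
- Wang, B., Yan, Y., and Fan, J. (2021). Sample-efficient reinforcement learning for linearly-parameterized MDPs with a generative model. *NeurIPS*.
- Xie, Q., Chen, Y., Wang, Z., and Yang, Z. (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.
- Yang, L., and Wang, M. (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.
- Zhang, K., Kakade, S., Başar, T., and Yang, L. (2023). Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *JMLR*.
- Zheng, Z., and Lin, Y. (2025). Distributionally robust online Markov game with linear function approximation. arXiv:2511.07831.
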